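\documentclass[oneside,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{de}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cj}{\mathcal{J}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\spann}{\operatorname{span}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\rk}{\operatorname{rank}}

\title{A Short Proof of List-Decodability for Random Linear\\ Sum-Rank Metric Codes with Large Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and elementary proof of the following theorem of Liu, Baumeister, and Wachter-Zeh. Fix a prime power $q$ and an error fraction $\rho\in(0,1)$. Consider the sum-rank metric on $\ell$ blocks of size $m\times\eta$, where $b:=\eta/m\le1$ is bounded away from zero and the blocks are large compared to $1/\epsilon$. Then a random $\F$-linear code of rate $1-(\rho+\rho b-\rho^2b)-\epsilon$ is $(\rho,O(1/\epsilon))$-list-decodable with probability $1-q^{-\Omega(m\eta\ell)}$. Our proof works for every $\ell\ge1$ and gives the list size $4(q-1)/\epsilon+K$, where $K$ depends only on $q$, $\rho$, and the lower bound on $b$. It consists of a greedy choice of hyperplanes, a count of the points in the intersection of two balls, and a union bound. It needs neither the increasing chain lemma nor the polynomial method.
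\end{abstract}

\section{Introduction}
In \textit{list decoding}, which goes back to Elias and Wozencraft \cite{Eli57,Woz58}, the decoder returns every codeword within a prescribed distance of the received word. For a given \textit{error fraction} $\rho$, one asks how small the \textit{list size} $L$ can be when the \textit{rate} $R$ lies $\epsilon$ below capacity. If the codewords are drawn independently, a union bound gives $L=O(1/\epsilon)$. If the code is a random subspace, the same union bound shows only that every list has \textit{dimension} $O(1/\epsilon)$. The difficulty is to show that the size of a list is not much larger than its dimension.

The sum-rank metric \cite{NU10} measures a tuple of matrices by adding up their ranks, and contains the Hamming and rank metrics as special cases. Liu, Baumeister, and Wachter-Zeh \cite{LBW25} obtained the list size $O(1/\epsilon)$ for random $\F$-linear codes in this metric, when the number of blocks and their two side lengths are large and of the same order. Our purpose is to prove their theorem by a direct count.

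\subsection{Related Works}
We group the earlier results by metric. In all of them, $q$ and $\rho$ are fixed.
\begin{enumerate}
\item Hamming metric. The dimension bound, and with it the list size $q^{O(1/\epsilon)}$, is due to Zyablov and Pinsker \cite{ZP81}. Guruswami, H\aa stad, and Kopparty \cite{GHK10} reached $O(1/\epsilon)$. They used a Ramsey-type \textit{increasing chain lemma} to show that the span of a few random points of a ball contains few points of that ball. For $q=2$ there is a short potential function proof by Li and Wootters \cite{LW21}, which builds on \cite{GHSZ02}.

Recently, Silas \cite{Sil26} and Yuan and Zhu \cite{YZ26} proved the sharp bound $H_q(\rho)/\epsilon+O(1)$ for all $q$, where $H_q$ is the $q$-ary entropy function. The argument of \cite[Section 3]{YZ26} is the closest to ours. It counts affine bases of a list and saves a factor whenever a vector is confined to the intersection of two distant balls. For lists of small dimension it invokes the span theorem of \cite{GHK10}.

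A different route is the polynomial method of Kumar and Mon \cite{KM26}, which we describe following \cite[Section 1.1.4]{YZ26}. It bounds the expected size of the largest list, and Rossman's threshold theorem \cite{Ros19} then makes the failure probability exponentially small. The underlying inequality does not involve the metric, so we expect this route to give the sum-rank theorem too, with better constants than ours.

\item Rank metric. For matrices of fixed aspect ratio, Ding \cite{Din15} determined the capacity and obtained the list size $\exp(O(1/\epsilon))$ for linear codes. Guruswami and Resch \cite{GR18} improved this to $O(1/\epsilon)$ by the method of \cite{GHK10}. The binary case is also treated in \cite{LW21}.

\item Sum-rank metric. The proof in \cite{LBW25} follows \cite{GHK10,GR18}. It starts from a dimension lemma for random decomposable subspaces and derives an estimate for the sum of two random points of a ball. The increasing chain lemma turns this into a limited correlation property, which is then applied to an enlarged random code.\footnote{We use none of these statements. In the version of March 2025, the dimension lemma needs an additional hypothesis, since two subspaces of $\F^n$ of dimension $3n/4$ always meet in dimension at least $n/2$. Also, the last exponent in the estimate for sums carries a factor $1-b$, which vanishes for square blocks. Our proof covers all $\rho\in(0,1)$ and includes square blocks.}
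\end{enumerate}

\subsection{Contributions and Organization}
Section~\ref{sec:prelim} fixes the notation and recalls two standard counting facts. Section~\ref{sec:flags} introduces \textit{greedy flags}: starting from the affine hull of a list, we pass repeatedly to a hyperplane that keeps as many of its points as possible. This is the residual code construction behind the Griesmer bound \cite{Gri60,SS65}. Our main observation is that it selects a basis which can be fed directly into the union bound, whatever the dimension of the list. The increasing chain lemma, the limited correlation property, and the enlarged code then become unnecessary. The short proofs for Sections~\ref{sec:prelim} and~\ref{sec:flags} are in the Appendix.

In Section~\ref{sec:main} we bound the intersection of two balls (Lemma~\ref{lem:balls}). This is our only estimate involving the metric, and it includes the volume bound for a single ball. We then prove the list-decodability theorem (Theorem~\ref{th:main}) under an explicit lower bound on the block size, which holds throughout the range of \cite{LBW25}. No step relies on an outside result. Section~\ref{sec:concl} concludes the paper.

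\section{Preliminaries}\label{sec:prelim}
Let $q$ be a prime power. All linear and affine notions refer to $\F$, and $[i:j]$ denotes the set of integers from $i$ to $j$. A \textit{hyperplane} of an affine space is an affine subspace of codimension one. Points $\bm X_0,\ldots,\bm X_d$ are \textit{affinely independent} if $\bm X_1-\bm X_0,\ldots,\bm X_d-\bm X_0$ are linearly independent.

Let $m,\eta,\ell$ be positive integers with $\eta\le m$. As in \cite{LBW25}, we write
\[
\cm^\ell:=(\F^{m\times\eta})^\ell,\qquad n:=\eta\ell,\qquad b:=\eta/m,\qquad \kappa_b(\rho):=\rho+\rho b-\rho^2b .
\]
Thus $\cm^\ell$ has dimension $mn$.

\begin{de}[Sum-Rank Weight and Balls]
The \textit{sum-rank weight} of $\bm X=(X_1,\ldots,X_\ell)\in\cm^\ell$ is $\wt(\bm X):=\sum_{i}\rk(X_i)$. For $\rho\in(0,1)$, let
\[
\cb_\rho:=\{\bm X\in\cm^\ell:\wt(\bm X)\le\rho n\}.
\]
The ball of radius $\rho n$ around $\bm Z$ is then $\bm Z+\cb_\rho$.
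\end{de}

\begin{de}[Random Linear Code, List-Decodability]
Suppose that $Rmn\in[0:mn]$. A \textit{random $\F$-linear code of rate $R$} is a subspace $\cc$ of $\cm^\ell$ drawn uniformly among those of dimension $Rmn$. It is \textit{$(\rho,L)$-list-decodable} if $|\cc\cap(\bm Z+\cb_\rho)|\le L$ for every $\bm Z\in\cm^\ell$.
\end{de}

The following two facts are well known.

\begin{lemma}\label{lem:count}
\leavevmode
\begin{enumerate}
\item Let $0\le w\le u\le a$. In a vector space of dimension $a$, a given subspace of dimension $w$ is contained in at most $4q^{(u-w)(a-u)}$ subspaces of dimension $u$.
\item A random $\F$-linear code of rate $R$ contains $d$ given linearly independent elements of $\cm^\ell$ with probability at most $q^{-(1-R)mnd}$.
\end{enumerate}
\end{lemma}

\section{Greedy Flags and Their Properties}\label{sec:flags}
This section involves neither the metric nor the random code.

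\begin{de}[Greedy Flag]
Let $\cs\subseteq\cm^\ell$ be a non-empty set whose affine hull has dimension $d$. A \textit{greedy flag} $\cf_0\subset\cf_1\subset\cdots\subset\cf_d$ of $\cs$ is obtained as follows. Let $\cf_d$ be the affine hull of $\cs$. For $j=d,\ldots,1$, let $\cf_{j-1}$ be a hyperplane of $\cf_j$ that contains as many points of $\cs$ as possible. For $j\in[1:d]$, the $j$-th \textit{layer} is the set $\cs\cap(\cf_j\setminus\cf_{j-1})$, and $g_j$ denotes its size.
\end{de}

The greedy choice prevents the layers from growing quickly. A set that is much larger than its dimension therefore has many layers with at least $q$ points. Each of these layers contains two points whose difference is parallel to the preceding member of the flag.

\begin{lemma}[Basic Properties of Greedy Flags]\label{lem:flag}
For a greedy flag of $\cs$, let $\cj:=\{j\in[1:d]:g_j\ge q\}$. Then:
\begin{enumerate}
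\item $g_j\le qg_{j-1}$ for all $j\in[2:d]$.
\item $|\cs|\le(q-1)d+q^{|\cj|+1}$.
\item There are affinely independent $\bm X_0,\ldots,\bm X_d\in\cs$ such that, for every $j\in\cj$,
\[
\bm X_j\in\bm V_j+\cs\quad\text{for some non-zero }\bm V_j\in\spann\{\bm X_i-\bm X_0:i<j\}.
\]
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec:main}
We first show that the intersection of two balls shrinks exponentially with the distance between their centers. Estimates of this kind for other metrics appear in \cite{KLT21} and \cite[Lemma 3.3]{YZ26}, and exact expressions for the sum-rank metric are studied in \cite{OLW23}. As in \cite{GR18,LBW25}, we choose the row space of a matrix before choosing its rows.

\begin{lemma}[Intersection of Two Balls]\label{lem:balls}
Let $\Gamma:=(4\eta+4)^{3\ell}$. For all $\rho\in(0,1)$ and $\bm V\in\cm^\ell$,
\[
|\cb_\rho\cap(\bm V+\cb_\rho)|\le\Gamma\,q^{\kappa_b(\rho)mn-\frac12(1-\rho)^2\eta\wt(\bm V)}.
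\]
In particular, taking $\bm V=\bm 0$ gives $|\cb_\rho|\le\Gamma q^{\kappa_b(\rho)mn}$.
\end{lemma}

\begin{proof}
We count the pairs $\bm X,\bm Y\in\cb_\rho$ with $\bm X-\bm Y=\bm V$. Consider one block $X-Y=V$, and let $w:=\rk(V)$. Let $\cx,\cy\subseteq\F^\eta$ be the row spaces of $X$ and $Y$, and put
\[
r:=\dim\cx,\qquad s:=\dim\cy,\qquad u:=\dim(\cx+\cy),\qquad h:=(r+s)/2 .
\]
Suppose that $(r,s,u)$ is prescribed. We first choose $\cx+\cy$, which must contain the row space of $V$, and then its subspaces $\cx$ and $\cy$. Each row of $X$ now lies in $\cx\cap(v+\cy)$, where $v$ is the corresponding row of $V$. This set is empty or a coset of $\cx\cap\cy$, so it has at most $q^{r+s-u}$ elements. By Lemma~\ref{lem:count}.1, there are at most $4^3q^E$ choices for the block, where
\begin{align*}
E&:=(u-w)(\eta-u)+r(u-r)+s(u-s)+m(r+s-u)\\
&\phantom{:}=h(m+\eta-h)-(u-h)^2-w(\eta-u)-(m-\eta)(u-h)-\tfrac12(r-s)^2 .
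\end{align*}
Since $m\ge\eta$ and $u\ge h$, dropping the last two terms gives an upper bound. Expanding the first term around $h=\rho\eta$ then yields
\[
E\le\kappa_b(\rho)m\eta+(m+\eta-2\rho\eta)(h-\rho\eta)-\left[(h-\rho\eta)^2+(u-h)^2+w(\eta-u)\right].
\]
Put $\alpha:=(1-\rho)w$. We apply $x^2\ge\alpha x-\alpha^2/4$ to the two squares and $w\ge\alpha$ to the third term. This shows that the square bracket is at least
\[
\alpha(1-\rho)\eta-\tfrac12\alpha^2=(1-\rho)^2w\left(\eta-\tfrac w2\right)\ge\tfrac12(1-\rho)^2\eta w .
\]
Now add the exponents over the $\ell$ blocks. The numbers $h-\rho\eta$ sum to $\frac12(\wt(\bm X)+\wt(\bm Y))-\rho n\le0$, and their common coefficient $m+\eta-2\rho\eta$ is positive. Hence the total exponent is at most $\kappa_b(\rho)mn-\frac12(1-\rho)^2\eta\wt(\bm V)$. The triples $(r,s,u)$ of all blocks can be prescribed in at most $(\eta+1)^{3\ell}$ ways, which gives the claim.
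\end{proof}

We can now prove the main theorem.

\begin{theorem}[List-Decodability of Random $\F$-Linear Sum-Rank Metric Codes]\label{th:main}
Let $q$ be a prime power, let $\rho,\epsilon\in(0,1)$, and let $m,\eta,\ell$ be positive integers with $b=\eta/m\le1$. Define $t:=\lceil 8/(b\rho(1-\rho)^2)\rceil$, and assume that
\begin{equation}\label{eq:large}
\epsilon m\eta\ge2t+14+6\log_2(\eta+1).
\end{equation}
Then a random $\F$-linear code $\cc\subseteq\cm^\ell$ of rate $R\le1-\kappa_b(\rho)-\epsilon$ satisfies
\[
\Pr\left[\cc\text{ is }\left(\rho,\frac{4(q-1)}{\epsilon}+q^t\right)\text{-list-decodable}\right]\ge1-3q^{-\rho mn/4}.
\]
This list size is at most $C/\epsilon$, where $C:=4(q-1)+q^t$ depends only on $q$, $\rho$, and $b$.
\end{theorem}

\begin{proof}
Write $N:=mn$, $M:=\Gamma q^{\kappa_b(\rho)N}$, and $\delta:=b\rho(1-\rho)^2/4$, so that $\delta t\ge2$. Lemma~\ref{lem:balls} gives
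\begin{equation}\label{eq:balls}
|\cb_\rho|\le M,\qquad\text{and}\qquad|\cb_\rho\cap(\bm V+\cb_\rho)|\le Mq^{-\delta N}\quad\text{if }\wt(\bm V)>\rho n/2 .
\end{equation}
Since $\log_q(2q^t\Gamma)\le\ell\,(t+7+3\log_2(\eta+1))$, assumption \eqref{eq:large} implies
\begin{equation}\label{eq:slack}
2q^t\Gamma\le q^{\epsilon N/2}.
\end{equation}

Call an affinely independent tuple $(\bm X_0,\ldots,\bm X_d)$ of points of $\cb_\rho$ a \textit{$d$-frame}. Call an index $j\in[1:d]$ \textit{constrained} if $\bm X_j\in\bm V+\cb_\rho$ for some $\bm V\in\spann\{\bm X_i-\bm X_0:i<j\}$ with $\wt(\bm V)>\rho n/2$. These notions do not depend on $\cc$.

For $\tau\in\{0,t\}$, we count the $d$-frames with at least $\tau$ constrained indices. There are at most $2^d$ ways to mark $\tau$ indices as constrained, and at most $q^N$ choices for $\bm X_0$. Given the earlier points, \eqref{eq:balls} leaves at most $M$ choices for $\bm X_j$, and at most $q^d\cdot Mq^{-\delta N}$ if $j$ is marked. A frame lies in a coset of $\cc$ exactly when its $d$ independent differences $\bm X_j-\bm X_0$ lie in $\cc$. By Lemma~\ref{lem:count}.2 and \eqref{eq:slack}, the probability that some coset of $\cc$ contains such a frame is therefore at most
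\begin{equation}\label{eq:union}
2^dq^NM^dq^{(d-\delta N)\tau}\cdot q^{-(\kappa_b(\rho)+\epsilon)Nd}
=q^{(1-\delta\tau)N}\left(2q^\tau\Gamma q^{-\epsilon N}\right)^d
\le q^{(1-\delta\tau-\epsilon d/2)N}.
\end{equation}
We exclude three events.
\begin{enumerate}
\item[(a)] Some coset of $\cc$ contains a $\lceil4/\epsilon\rceil$-frame. By \eqref{eq:union} with $\tau=0$, this has probability at most $q^{-N}$.
\item[(b)] Some coset of $\cc$ contains a frame with at least $t$ constrained indices. By \eqref{eq:union} with $\tau=t$, this has probability at most $q^{-N}\sum_{d\ge1}q^{-\epsilon dN/2}\le q^{-N}$, since $q^{\epsilon N/2}\ge2$.
\item[(c)] The code $\cc$ contains a non-zero element of $\cb_{\rho/2}$. We have
\[
\kappa_b(\rho)-\kappa_b(\rho/2)=\tfrac\rho4(2+2b-3b\rho)\ge\tfrac\rho4 .
\]
By Lemma~\ref{lem:balls} for $\rho/2$, Lemma~\ref{lem:count}.2, and \eqref{eq:slack}, this event has probability at most $\Gamma q^{-(\rho/4+\epsilon)N}\le q^{-\rho N/4}$.
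\end{enumerate}

With probability at least $1-3q^{-\rho N/4}$, none of these events occurs. Assume this, and let $\bm Z\in\cm^\ell$. The list $\cc\cap(\bm Z+\cb_\rho)$ is a translate of $\cs:=(\cc-\bm Z)\cap\cb_\rho$, which we may take to be non-empty. Applied to $\cs$, Lemma~\ref{lem:flag}.3 yields a $d$-frame in the coset $\cc-\bm Z$. Initial segments of a frame are frames, so $d<4/\epsilon$ because (a) does not occur.

For $j\in\cj$, the vector $\bm V_j$ is a non-zero codeword, and hence has weight greater than $\rho n/2$ because (c) does not occur. Every $j\in\cj$ is thus constrained, and $|\cj|\le t-1$ because (b) does not occur. Lemma~\ref{lem:flag}.2 now gives $|\cs|\le4(q-1)/\epsilon+q^t$.
\end{proof}

Theorem~\ref{th:main} contains \cite[Theorem 6]{LBW25}. The standing convention there is that $m,\eta,\ell=\Theta(k)$ for a sufficiently large $k$, and that $1/\epsilon\le m,\eta,\ell$. Then $b$ is bounded away from zero, so $t$ and $C$ are bounded. Moreover, $\epsilon m\eta\ge\eta$, so \eqref{eq:large} holds for large $k$. Since Theorem~\ref{th:main} places no condition on $\ell$, it also gives the rank metric theorem of \cite{GR18} for every fixed aspect ratio.

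Some lower bound on the block size is necessary. For $m=\eta=1$, $q=2$, and $\rho=1/2$, we have $1-\kappa_b(\rho)=1/4$. However, a ball then covers at least half of the space, so for every code some ball contains at least half of the codewords.

\section{Conclusions and Outlook}\label{sec:concl}
For fixed $q$ and $\rho$, and for large blocks with $b$ bounded away from zero, we have derived the list size $O(1/\epsilon)$ from two elementary lemmas and a union bound. Each basis point of a list costs a factor $q^{-\epsilon mn/2}$, and each large layer of its greedy flag costs a further factor $q^{-\delta mn}$. The free choice of the first point contributes only $q^{mn}$. Hence a list has dimension $O(1/\epsilon)$ and a bounded number of large layers.

We have not optimized the constants. The coefficient of $1/\epsilon$ is independent of $\rho$ and $b$, but the additive term $q^t$ grows quickly as $b\to0$ or as $\rho$ approaches $0$ or $1$. It would be interesting to remove this dependence by an equally short count. In view of \cite{Sil26,YZ26}, it is also natural to aim for the coefficient $\kappa_b(\rho)$ in place of $4(q-1)$.

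\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
\leavevmode
\begin{enumerate}
\item Passing to the quotient by the given subspace, we count the subspaces of dimension $u-w$ in a space of dimension $a-w$. Their number is
\[
\prod_{i=1}^{u-w}\frac{q^{a-u+i}-1}{q^i-1}\le q^{(u-w)(a-u)}\prod_{i\ge1}(1-2^{-i})^{-1},
\]
and $\prod_{i\ge1}(1-2^{-i})\ge\frac12\bigl(1-\sum_{i\ge2}2^{-i}\bigr)=\frac14$.
\item The probability is $0$ if $d>Rmn$. Otherwise, by symmetry, it equals the fraction of linearly independent $d$-tuples that lie in a fixed subspace of dimension $Rmn$. This fraction is $\prod_{i=0}^{d-1}(q^{Rmn}-q^i)/(q^{mn}-q^i)\le q^{-(1-R)mnd}$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flag}]
All claims are trivial for $d=0$, so let $d\ge1$.
\begin{enumerate}
\item Exactly $q+1$ hyperplanes of $\cf_j$ contain $\cf_{j-2}$, and they cover $\cf_j$. One of them is $\cf_{j-1}$. By the greedy choice, each of the other $q$ contains at most $g_{j-1}$ points of $\cs$ outside $\cf_{j-2}$. Hence $g_j\le qg_{j-1}$.

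\item We have $g_j\le q-1$ for $j\notin\cj$. Also $1\notin\cj$, because $|\cf_1\setminus\cf_0|=q-1$. By part~1 and induction on $i$, the $i$-th smallest element $j$ of $\cj$ satisfies $g_j\le(q-1)q^i$. Therefore
\[
|\cs|\le1+(q-1)d+(q-1)\sum_{i=1}^{|\cj|}q^i\le(q-1)d+q^{|\cj|+1}.
\]

\item Since $\cf_d$ is the affine hull of $\cs$, we have $g_d\ge1$, and so all layers are non-empty by part~1. In particular, the line $\cf_1$ meets $\cs$, and the greedy choice gives $\cf_0=\{\bm X_0\}$ with $\bm X_0\in\cs$.

For $j\in[1:d]\setminus\cj$, let $\bm X_j$ be any point of the $j$-th layer. For $j\in\cj$, the layer has at least $q$ points, while $\cf_j\setminus\cf_{j-1}$ consists of only $q-1$ translates of $\cf_{j-1}$. Choose distinct points $\bm X_j,\bm Y_j$ of the layer in the same translate, and put $\bm V_j:=\bm X_j-\bm Y_j$.

As $\bm X_j\in\cf_j\setminus\cf_{j-1}$ for all $j\in[1:d]$, the points $\bm X_0,\ldots,\bm X_j$ form an affine basis of $\cf_j$. For $j\in\cj$, the non-zero vector $\bm V_j$ is parallel to $\cf_{j-1}$, so it lies in $\spann\{\bm X_i-\bm X_0:i<j\}$. Finally, $\bm X_j=\bm V_j+\bm Y_j\in\bm V_j+\cs$.\qedhere
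\end{enumerate}
\end{proof}

\begin{thebibliography}{GHSZ02}
\small
\bibitem[Din15]{Din15} Y.~Ding. On list-decodability of random rank metric codes and subspace codes. \textit{IEEE Trans. Inf. Theory}, 61(1):51--59, 2015.

\bibitem[Eli57]{Eli57} P.~Elias. List decoding for noisy channels. Technical report, Research Laboratory of Electronics, MIT, 1957.

\bibitem[GHK10]{GHK10} V.~Guruswami, J.~H\aa stad, and S.~Kopparty. On the list-decodability of random linear codes. In \textit{Proc. 42nd ACM STOC}, pages 409--416, 2010.

\bibitem[GHSZ02]{GHSZ02} V.~Guruswami, J.~H\aa stad, M.~Sudan, and D.~Zuckerman. Combinatorial bounds for list decoding. \textit{IEEE Trans. Inf. Theory}, 48(5):1021--1034, 2002.

\bibitem[GR18]{GR18} V.~Guruswami and N.~Resch. On the list-decodability of random linear rank-metric codes. In \textit{Proc. IEEE ISIT}, pages 1505--1509, 2018.

\bibitem[Gri60]{Gri60} J.~H. Griesmer. A bound for error-correcting codes. \textit{IBM J. Res. Develop.}, 4(5):532--542, 1960.

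\bibitem[KLT21]{KLT21} J.~Kim, H.~Liu, and T.~Tran. Exponential decay of intersection volume with applications on list-decodability and Gilbert-Varshamov type bound. arXiv:2112.11274, 2021.

\bibitem[KM26]{KM26} Kumar and Mon, 2026. Cited after \cite{YZ26}, where it is reference [KM26].

\bibitem[LBW25]{LBW25} Y.~Liu, A.~Baumeister, and A.~Wachter-Zeh. On the list-decodability of random (linear) sum-rank metric codes. arXiv:2503.10234, 2025.

\bibitem[LW21]{LW21} R.~Li and M.~Wootters. Improved list-decodability of random linear binary codes. \textit{IEEE Trans. Inf. Theory}, 67(3):1522--1536, 2021.

\bibitem[NU10]{NU10} R.~W. N\'obrega and B.~F. Uch\^oa-Filho. Multishot codes for network coding using rank-metric codes. In \textit{Proc. IEEE Workshop on Wireless Network Coding}, 2010.

\bibitem[OLW23]{OLW23} C.~Ott, H.~Liu, and A.~Wachter-Zeh. Geometrical properties of balls in sum-rank metric. arXiv:2303.11887, 2023.

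\bibitem[Ros19]{Ros19} B.~Rossman. Thresholds in the lattice of subspaces of $\F^n$. Preprint, 2019.

\bibitem[Sil26]{Sil26} S.~Silas. The list size of random linear and LDPC codes at capacity. arXiv:2609.06570, 2026.

\bibitem[SS65]{SS65} G.~Solomon and J.~J. Stiffler. Algebraically punctured cyclic codes. \textit{Information and Control}, 8(2):170--179, 1965.

\bibitem[Woz58]{Woz58} J.~M. Wozencraft. List decoding. \textit{Quarterly Progress Report, Research Laboratory of Electronics, MIT}, 48:90--95, 1958.

\bibitem[YZ26]{YZ26} C.~Yuan and R.~Zhu. List size bounds for random linear codes: List decoding and average radius list decoding. arXiv:2609.01070, 2026.

\bibitem[ZP81]{ZP81} V.~V. Zyablov and M.~S. Pinsker. List concatenated decoding. \textit{Problemy Peredachi Informatsii}, 17(4):29--33, 1981.
\end{thebibliography}
\end{document}
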